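# Which Parameters of Projective Splitting Affect Strong Convergence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective splitting seeks a zero of a sum of $n\ge 2$ maximal monotone operators on a real Hilbert space. It leaves open the stepsizes, coupling coefficients, evaluation orders, relaxation factors, relative errors, and a primal-dual scaling factor. We ask which of these choices can decide whether, on a given solvable problem, the method converges strongly from every starting point. Under the uniform parameter bounds of the weak convergence theory, only the scaling factor can. For each fixed scaling factor, the property holds exactly when it holds for Spingarn's method with a matching stepsize, and, if $n=2$, exactly when it holds for the Douglas-Rachford method with a matching stepsize. In particular, it holds for all solvable affine problems. For subdifferentials, the scaling factor is irrelevant as well. For general operators, the set of scaling factors at which the property fails can be any countable union of compact intervals in a separable space, and any subset of $(0,\infty)$ if nonseparable spaces are allowed. The last two statements also apply to the Douglas-Rachford stepsize.

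## 1 Background and introduction

Our subject is the inclusion

$$0\in T_1(x)+\cdots+T_n(x),\tag{1}$$

in which $n\ge2$ and the $T_i$ are maximal monotone operators on a real Hilbert space $\mathcal H$. We assume throughout that (1) has a solution. The projective splitting method of Eckstein and Svaiter [13, 14] evaluates a resolvent of each $T_i$, builds a halfspace from the results, and projects a primal-dual iterate onto it. At every iteration, one may choose new stepsizes, a new order of the operators, new coefficients through which earlier resolvents feed later ones, and a new relaxation factor. One may also commit relative errors. Finally, one fixes a factor $\eta>0$ that weighs the primal variable against the dual ones. All admissible choices yield weak convergence [14, 5]. We ask which of them can make the difference between weak and strong convergence on a given problem.

Strong convergence cannot be expected in general. It fails for the proximal point algorithm [16, 7], and Bùi and Combettes [11] showed that it fails for the Douglas-Rachford method [19] and for Spingarn's method [24]. For projective splitting, it has been obtained by assuming strong monotonicity [18] or by modifying the algorithm [1].

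There are also positive results for linear problems. Several splitting methods converge strongly when the $T_i$ are normal cones of subspaces [8, 2]. Those methods then iterate a fixed linear map. The projective step, in contrast, is generally nonlinear even when the operators are linear, and its parameters may change at every iteration.

The closest precedents for our question compare the proximal point algorithm with the semigroup generated by the same operator. Passty [21] transferred convergence between the two for square-summable stepsizes, and Güler [16] did so for subdifferentials; see also [20, 22]. Neither hypothesis is available here. The steps do not tend to zero, and the operator underlying the method need not be a subdifferential even if every $T_i$ is one. The semigroup is then the wrong object for comparison: for a quarter turn of the plane, proximal iterates converge while the orbits of the semigroup circle forever. We retain the "almost-orbit" argument of these works, but compare discrete trajectories with one another.

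Call $\eta$ *strong* for (1) if, with this scaling factor, every admissible sequence of primal-dual iterates converges in norm. Admissibility refers to the uniform parameter bounds of [14], recalled in Algorithm 1. We prove the following.

- If $\eta$ is not strong, then tuning the other parameters cannot repair it. For any fixed bounds, there is a nonempty open set of starting points from which no admissible sequence converges strongly. Moreover, $\eta$ is strong exactly when Spingarn's method with stepsize $\sqrt n\,\eta$ converges strongly from every starting point. For $n=2$, the same is true with Douglas-Rachford in place of Spingarn's method (Proposition 7).
- If all the operators are affine, or all are odd, every $\eta$ is strong (Proposition 8).
- If the operators are subdifferentials, or more generally angle-bounded, either every $\eta$ is strong or none is (Proposition 9).
- For general operators, the set of strong values of $\eta$ can be prescribed arbitrarily, provided nonseparable spaces are allowed. Already in $\ell^2$, it can be a single point or the complement of a single point (Proposition 12).

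Section 2 expresses the method's separators through one monotone operator. Section 3 proves an abstract comparison principle, which Section 4 applies with $\eta$ fixed. Section 5 treats changes of $\eta$, and Section 6 lists some remaining questions. Two appendices contain the constructions needed in Section 5.

## 2 The extended solution set as a set of zeros

As in [14], we work in the space

$$V=\{(z,w_1,\dots,w_n)\in\mathcal H^{n+1}\mid w_1+\cdots+w_n=0\},$$

with the inner product inherited from $\mathcal H^{n+1}$. The extended solution set is

$$S_{\mathrm e}=\{(z,w_1,\dots,w_n)\in V\mid w_i\in T_i(z),\ i=1,\dots,n\}.$$

It is nonempty because (1) is solvable. A bar will denote the mean of the $n$ components of an element of $\mathcal H^n$. To $x,y\in\mathcal H^n$ we associate

$$q=(\bar x,\ y_1-\bar y,\dots,y_n-\bar y),\qquad g=(n\bar y,\ x_1-\bar x,\dots,x_n-\bar x).\tag{2}$$

Let $\mathcal A:V\rightrightarrows V$ be the operator whose graph consists of the pairs $(q,g)$ obtained from $(x_i,y_i)\in\operatorname{Gph}(T_i)$, $i=1,\dots,n$. Up to scaling, this is Spingarn's partial inverse [24]. Other descriptions of projective splitting through a single operator appear in [10, 15].

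**Lemma 1** *The map (2) is a linear bijection from $\mathcal H^n\times\mathcal H^n$ onto $V\times V$, and $\langle q,g\rangle=\sum_i\langle x_i,y_i\rangle$. The operator $\mathcal A$ is maximal monotone, and $\mathcal A^{-1}(0)=S_{\mathrm e}$. If $p=(z,w_1,\dots,w_n)\in V$, $u_i=x_i-z$, and $v_i=w_i-y_i$, then*

$$g=(-n\bar v,\ u_1-\bar u,\dots,u_n-\bar u),\qquad p-q=(-\bar u,\ v_1-\bar v,\dots,v_n-\bar v),\tag{3}$$

$$\langle g,p-q\rangle=\langle u,v\rangle,\qquad \tfrac1n\big(\|u\|^2+\|v\|^2\big)\le\|g\|^2+\|p-q\|^2\le n\big(\|u\|^2+\|v\|^2\big).\tag{4}$$

*Proof.* The pair $(q,g)$ lists the means of $x$ and $y$ and the deviations from them, so (2) is a bijection. The formula for $\langle q,g\rangle$ is the identity

$$\textstyle\sum_i\langle x_i,y_i\rangle=n\langle\bar x,\bar y\rangle+\sum_i\langle x_i-\bar x,y_i-\bar y\rangle.$$

A linear bijection that preserves this pairing preserves maximal monotone sets, so $\mathcal A$ is maximal monotone. We have $g=0$ exactly when the $x_i$ coincide and $\sum_iy_i=0$, which gives $\mathcal A^{-1}(0)=S_{\mathrm e}$. Since $\bar w=0$, substitution gives (3). Applying the displayed identity to the pairs $(u,v)$, $(u,u)$, and $(v,v)$ gives (4). □

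The separator of [14] is thus the affine function $p\mapsto\langle g,p-q\rangle$. The scaling factor will enter through the linear map

$$M_\eta(z,w_1,\dots,w_n)=(z/\eta,\ \eta w_1,\dots,\eta w_n).$$

## 3 An abstract comparison principle

In this section, $A$ is a maximal monotone operator with at least one zero on a real Hilbert space $U$. The linear map $M:U\to U$ is bounded, self-adjoint, and strongly positive, and $\|p\|_M^2=\langle p,Mp\rangle$.

For $\xi\in(0,1]$, a *$\xi$-run* of $(A,M)$ is a sequence $\{p^k\}\subset U$ for which there are $(q^k,g^k)\in\operatorname{Gph}(A)$ and $\tau_k\in[\xi,1/\xi]$ satisfying

$$M(p^{k+1}-p^k)=-\tau_kg^k,\tag{5}$$

$$\big\langle g^k,\tfrac12(p^k+p^{k+1})-q^k\big\rangle\ge\xi\big(\|g^k\|^2+\|p^k-q^k\|^2\big).\tag{6}$$

A *run* is a $\xi$-run for some $\xi$. These conditions are modeled on the hybrid projection-proximal method [23].

The simplest example is the proximal iteration with a fixed $\tau>0$,

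$$M(p^k-p^{k+1})\in\tau A(p^{k+1}),\tag{7}$$

which is well defined from every starting point. Here $q^k=p^{k+1}$, so $p^k-q^k=\tau M^{-1}g^k$, and the left side of (6) is $\frac\tau2\langle g^k,M^{-1}g^k\rangle$. Thus (7) is a $\xi$-run, with $\xi$ depending only on $\tau$ and $M$.

We also need a looser notion in continuous time. Following [12], write $g\in A^\varepsilon(q)$ if $\langle g-g',q-q'\rangle\ge-\varepsilon$ for all $(q',g')\in\operatorname{Gph}(A)$. A *path* of $(A,M)$ is a continuous, piecewise continuously differentiable curve $p:[0,\infty)\to U$, together with piecewise continuous functions $q$, $g$, and $\varepsilon\ge0$, such that

$$M\dot p=-g,\qquad g\in A^{\varepsilon}(q),$$

and such that the quantity

$$R(T)=\int_T^\infty\big(\|g\|^2+\|p-q\|^2+\varepsilon\big)\,dt$$

is finite for $T=0$. In particular, $R(T)\to0$ as $T\to\infty$.

**Lemma 2** *Given a $\xi$-run, let $t_k=\tau_0+\cdots+\tau_{k-1}$. Let $p$ be the piecewise affine curve with $p(t_k)=p^k$, and let $(q,g)=(q^k,g^k)$ on $[t_k,t_{k+1})$. There is $c>0$, depending only on $\xi$ and $M$, such that*

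$$\int_0^{t_k}\langle g,p-q\rangle\,dt\ge c\int_0^{t_k}\big(\|g\|^2+\|p-q\|^2\big)\,dt\qquad\text{for all }k.\tag{8}$$

*The curve $p$ is a path with $\varepsilon\equiv0$. Furthermore, $g^k\to0$, $p^k-q^k\to0$, and $\int_0^\infty\langle g,q-p^*\rangle\,dt<\infty$ for every zero $p^*$ of $A$.*

*Proof.* The integral of $\langle g,p-q\rangle$ over $[t_k,t_{k+1}]$ is $\tau_k$ times the left side of (6). On this interval,

$$\|p-q\|\le\|p^k-q^k\|+\xi^{-1}\|M^{-1}\|\,\|g^k\|.$$

Hence (6) implies (8). Next, (5) gives $M\dot p=-g$, and so

$$\int_0^{t_k}\langle g,q-p^*\rangle\,dt+\int_0^{t_k}\langle g,p-q\rangle\,dt=\tfrac12\|p^0-p^*\|_M^2-\tfrac12\|p^k-p^*\|_M^2.$$

The first integrand is nonnegative by monotonicity. Since $t_k\to\infty$, the remaining assertions follow from (6) and (8). □

The next lemma says that any run started near a late point of a path follows that path forever. The parameters of the run determine only the clock $\{t_k\}$ and the constant in the estimate.

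**Lemma 3** *For each $\xi$ there is a constant $C$, depending only on $\xi$ and $M$, with the following property. If $p$ is a path, $T\ge0$, and $\{\tilde p^k\}$ is a $\xi$-run with times $t_k$ as in Lemma 2, then*

$$\|p(t)-\tilde p^k\|\le C\Big(\|p(T)-\tilde p^0\|+\sqrt{R(T)}\Big)\qquad\text{whenever }\ t_k\le t-T\le t_{k+1}.\tag{9}$$

*Proof.* After a shift of the path, we may assume $T=0$. Let $(\tilde p,\tilde q,\tilde g)$ interpolate the run, and put $m=p-q$ and $\tilde m=\tilde p-\tilde q$. With $c$ as in (8),

$$\begin{aligned}
\tfrac12\tfrac{d}{dt}\|p-\tilde p\|_M^2&=-\langle g-\tilde g,q-\tilde q\rangle-\langle g-\tilde g,m-\tilde m\rangle\\
&\le\varepsilon-\langle g,m\rangle+\langle g,\tilde m\rangle+\langle\tilde g,m\rangle-\langle\tilde g,\tilde m\rangle\\
&\le\varepsilon+\Big(\frac12+\frac1{4c}\Big)\big(\|g\|^2+\|m\|^2\big)+\Big[c\big(\|\tilde g\|^2+\|\tilde m\|^2\big)-\langle\tilde g,\tilde m\rangle\Big].
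\end{aligned}$$

By (8), the bracket has a nonpositive integral over $[0,t_k]$. Therefore

$$\|p(t_k)-\tilde p^k\|_M^2\le\|p(0)-\tilde p^0\|_M^2+\Big(2+\frac1{2c}\Big)R(0).$$

For $t\in[t_k,t_{k+1}]$, the Cauchy-Schwarz inequality gives $\|p(t)-p(t_k)\|\le\|M^{-1}\|\sqrt{R(0)/\xi}$. These two estimates and the equivalence of the norms yield (9). □

**Proposition 4** *Let $\Pi$ be a bounded linear map from $U$ into a Hilbert space. The following are equivalent:*

1. *$\Pi p(t)$ converges strongly for every path.*
2. *$\Pi p^k$ converges strongly for every run.*
3. *For some $\xi$, each point of $U$ is the start of a $\xi$-run along which $\Pi p^k$ converges strongly.*

*If these conditions fail, then for every $\xi$ there is a nonempty open set of points from which no $\xi$-run has $\Pi p^k$ strongly convergent.*

*Proof.* Lemma 2 shows that 1 implies 2, and the iteration (7) shows that 2 implies 3. Let $p$ be a path and let $\{\tilde p^k\}$ be a $\xi$-run for which $\Pi\tilde p^k$ converges strongly. By (9), for every $T$,

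$$\limsup_{t,t'\to\infty}\|\Pi p(t)-\Pi p(t')\|\le2C\|\Pi\|\Big(\|p(T)-\tilde p^0\|+\sqrt{R(T)}\Big).\tag{10}$$

If 1 fails, choose a path for which the left side is positive. Given $\xi$, take $T$ so large that $2C\|\Pi\|\sqrt{R(T)}$ is smaller than the left side. Then (10) is impossible for all $\tilde p^0$ near $p(T)$. This proves the last assertion and shows that 3 fails. □

## 4 Strong convergence for a fixed scaling factor

We now recall the general method of [14], including its scaling factor. All choices in it may be made adaptively.

**Algorithm 1** *Fix $\eta>0$ and bounds $\beta,\zeta>0$, $\sigma\in[0,1)$, and $0<\underline\rho\le\overline\rho<2$. Given $p^k=(z,w_1,\dots,w_n)\in V$, obtain $p^{k+1}$ as follows.*

1. *Choose a permutation $\pi$ of $\{1,\dots,n\}$, stepsizes $\lambda_i>0$, and coefficients $\alpha_{ij}$ for $j<i$. Let $\mathbf L$ be the lower triangular matrix with entries $1/\lambda_i$ on the diagonal and $-\alpha_{ij}/\lambda_i$ below it. Let $\kappa$ be the least eigenvalue of its symmetric part. The choices must satisfy $\kappa\ge\zeta$ and $\|\mathbf L\|\le\beta$.*

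2. *Find $(x_i,y_i)\in\operatorname{Gph}(T_i)$ and errors $e_i$ such that*

$$x_{\pi(i)}+\lambda_iy_{\pi(i)}=z+\sum_{j<i}\alpha_{ij}(x_{\pi(j)}-z)+\lambda_iw_{\pi(i)}+e_i,\qquad i=1,\dots,n,$$

$$\sum_i\|e_i/\lambda_i\|^2\le\sigma^2\kappa^2\sum_i\|x_i-z\|^2.$$

3. *Form $(q^k,g^k)$ by (2). If $g^k=0$, set $p^{k+1}=q^k$. Otherwise, choose $\rho_k\in[\underline\rho,\overline\rho]$ and set*

$$\theta_k=\frac{\langle g^k,p^k-q^k\rangle}{\langle g^k,M_\eta^{-1}g^k\rangle},\qquad p^{k+1}=p^k-\rho_k\theta_kM_\eta^{-1}g^k.$$

**Lemma 5** *Every sequence generated by Algorithm 1 is a $\xi$-run of $(\mathcal A,M_\eta)$, where $\xi$ depends only on $n$, $\eta$, and the bounds.*

*Proof.* We use the estimates from the convergence proof in [14]. Take $u,v$ as in Lemma 1, with their components listed in the order $\pi$. Step 2 says that $v=\mathbf Lu-e'$, where $\|e'\|\le\sigma\kappa\|u\|$. The spectral bounds on $\mathbf L$ remain valid on $\mathcal H^n$, as one sees by expanding in an orthonormal basis. Hence

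$$\langle u,v\rangle\ge(1-\sigma)\zeta\|u\|^2,\qquad\|v\|\le2\beta\|u\|.$$

Writing $h=p^k-q^k$, we obtain from (4)

$$\langle g^k,h\rangle\ge c_0\big(\|g^k\|^2+\|h\|^2\big),\qquad c_0=\frac{(1-\sigma)\zeta}{n(1+4\beta^2)}.$$

If $g^k=0$, then $h=0$, and (5)-(6) hold with $\tau_k=1$. Otherwise $\|h\|\le\|g^k\|/c_0$, so

$$c_0\|g^k\|^2\le\langle g^k,h\rangle\le\|g^k\|^2/c_0.$$

Thus $\tau_k=\rho_k\theta_k$ is bounded above and away from zero. The left side of (6) equals $(1-\rho_k/2)\langle g^k,h\rangle$, which completes the proof. □

*Spingarn's method* with stepsize $\lambda$ finds $(x_i,y_i)\in\operatorname{Gph}(T_i)$ with $x_i+\lambda y_i=z+\lambda w_i$, and sets $p^{k+1}=q^k$. Here $u=\lambda v$. If $\lambda=\sqrt n\,\eta$, then (3) gives $M_\eta(p^k-q^k)=g^k/\sqrt n$. The method is therefore the iteration (7) for $(\mathcal A,M_\eta)$, with $\tau=1/\sqrt n$.

For $n=2$, the *Douglas-Rachford method* with stepsize $\lambda$ starts from $s^0\in\mathcal H$. It finds $(x_i^k,y_i^k)\in\operatorname{Gph}(T_i)$ and $s^{k+1}$ from

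$$x_1^k+\lambda y_1^k=s^k,\qquad x_2^k+\lambda y_2^k=x_1^k-\lambda y_1^k,\qquad s^{k+1}=s^k+x_2^k-x_1^k.$$

By continuity of the resolvent, $\{s^k\}$ converges strongly if and only if $\{(x_1^k,y_1^k)\}$ does. Relations between this method and $S_{\mathrm e}$ were developed in [13, 25]; we need the following one.

**Lemma 6** *If $n=2$ and $\lambda=\sqrt2\,\eta$, then $p^k=(x_1^k,y_1^k,-y_1^k)$ is a $\xi$-run of $(\mathcal A,M_\eta)$, where $\xi$ depends only on $\lambda$.*

*Proof.* Form $(q^k,g^k)$ from the graph points $(x_1^{k+1},y_1^{k+1})$ and $(x_2^k,y_2^k)$. In the notation of Lemma 1, with $p=p^k$,

$$u_1=x_1^{k+1}-x_1^k,\qquad u_2=s^{k+1}-s^k,\qquad v_1=(u_1-u_2)/\lambda,\qquad v_2=u_2/\lambda.$$

Hence

$$g^k=\Big(-\frac{u_1}\lambda,\ \frac{u_1-u_2}2,\ \frac{u_2-u_1}2\Big),\qquad p^{k+1}-p^k=(u_1,-v_1,v_1),$$

which gives (5) with $\tau_k=\sqrt2$. The left side of (6) is

$$\langle u,v\rangle+\tfrac12\langle g^k,p^{k+1}-p^k\rangle=\langle u,v\rangle-\frac{\|u_1\|^2+\|u_1-u_2\|^2}{2\lambda}=\frac{\|u_2\|^2}{2\lambda}.$$

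The resolvent is nonexpansive, so $\|u_1\|\le\|u_2\|$. By (4), $\|g^k\|^2+\|p^k-q^k\|^2$ is then at most a constant multiple of $\|u_2\|^2$. □

**Proposition 7** *For each $\eta>0$, the following are equivalent:*

1. *$\eta$ is strong: for all bounds and starting points, every sequence $\{p^k\}$ generated by Algorithm 1 converges strongly.*
2. *For some fixed bounds, Algorithm 1 can generate at least one strongly convergent sequence from each starting point.*
3. *Spingarn's method with stepsize $\sqrt n\,\eta$ converges strongly from every starting point.*
4. *Every path of $(\mathcal A,M_\eta)$ converges strongly.*

*If $n=2$, they are also equivalent to:*

5. *The Douglas-Rachford sequence $\{s^k\}$ with stepsize $\sqrt2\,\eta$ converges strongly from every starting point.*

*If $\eta$ is not strong, then for any bounds there is a nonempty open set of starting points from which Algorithm 1 generates no strongly convergent sequence.*

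*Proof.* Apply Proposition 4 with $\Pi=I$. All the sequences in question are runs, so 4 implies each of the other conditions it is compared with. For 2, note that the choices $\lambda_i=1$, $\alpha_{ij}=0$, $e_i=0$, $\rho_k=1$ are admissible for suitable bounds. The same observation shows that 1 implies 2. Each of 2 and 3 provides a strongly convergent $\xi$-run from every point, with a common $\xi$, and hence implies 4. The last assertion follows from Lemma 5 and the last assertion of Proposition 4.

It remains to show that 5 implies 3. Let $\{p^k\}$ be a Spingarn sequence, with graph points $(x_i^k,y_i^k)$ and interpolating path $p$. For a given $k$, start the Douglas-Rachford method at $x_1^k+\sqrt2\,\eta\,y_1^k$. By 5 and Lemma 6, this produces a strongly convergent $\xi$-run starting at $(x_1^k,y_1^k,-y_1^k)$, with $\xi$ independent of $k$. By (4) and Lemma 2, the distance from this point to $p^k=p(t_k)$ tends to zero. Taking $T=t_k\to\infty$ in (10) shows that $p$ converges strongly. □

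The same proof, with $\Pi(z,w_1,\dots,w_n)=z$, establishes these equivalences for strong convergence of the primal component alone. In condition 5, that component is $\{x_1^k\}$.

Proposition 7 makes results about a single nonexpansive map available to the whole family of methods. We illustrate this with a theorem of Baillon, Bruck, and Reich [4]: the iterates of an odd, firmly nonexpansive self-map of a Hilbert space converge strongly.

**Proposition 8** *Suppose that every $T_i$ is odd, or that every $\operatorname{Gph}(T_i)$ is an affine subspace. Then every $\eta>0$ is strong. In the affine case, the limit in Algorithm 1 is the point of $S_{\mathrm e}$ nearest to $p^0$ in the norm $\|\cdot\|_{M_\eta}$.*

*Proof.* For $p^*=(z^*,w_1^*,\dots,w_n^*)\in S_{\mathrm e}$, replacing each $T_i$ by $x\mapsto T_i(x+z^*)-w_i^*$ translates all runs and paths by $-p^*$. In the affine case, this makes the operators linear, so we may assume that they are odd. Then $\mathcal A$ is odd. The map defined by (7) is odd and firmly nonexpansive for the inner product $\langle\cdot,M_\eta\cdot\rangle$. Condition 3 of Proposition 7 therefore holds.

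The limit belongs to $S_{\mathrm e}$, because $g^k\to0$, $p^k-q^k\to0$, and $\operatorname{Gph}(\mathcal A)$ is closed. In the affine case, $S_{\mathrm e}$ is an affine subspace on which $p\mapsto\langle g^k,q^k-p\rangle$ is nonnegative. Thus $g^k\perp S_{\mathrm e}-S_{\mathrm e}$. By (5), $p^k-p^0$ is $M_\eta$-orthogonal to $S_{\mathrm e}-S_{\mathrm e}$ for all $k$, which identifies the limit. □

For example, if the $T_i$ are the normal cones of closed subspaces, then $z^k$ converges in norm to the projection of $z^0$ onto their intersection, for all admissible parameters and errors.

## 5 Changing the scaling factor

Lemma 3 compares trajectories with the same $M$, so it does not directly relate different values of $\eta$. Whether they are related depends on the operators.

### 5.1 Subdifferentials and angle-bounded operators

A monotone operator $T$ is *angle-bounded* [9] if there is $c\ge0$ such that

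$$\langle x_1-x_2,\ y_2-y_3\rangle\le c\,\langle x_1-x_3,\ y_1-y_3\rangle\tag{11}$$

for all $(x_1,y_1),(x_2,y_2),(x_3,y_3)\in\operatorname{Gph}(T)$. For $c=1$, this is a rearrangement of the three-point cyclic monotonicity inequality. It therefore holds for the subdifferential of every proper closed convex function.

For two paramonotone operators, the extended solution set is a Cartesian product [6], so its primal and dual parts can be shrunk independently toward a solution. The next proof does the same to an entire trajectory, at a summable cost.

**Proposition 9** *If $T_1,\dots,T_n$ are angle-bounded, then either every $\eta>0$ is strong or none is.*

*Proof.* Translate as in Proposition 8, so that $0\in T_i(0)$ for all $i$. This preserves (11). Let $c$ be a common constant for the $T_i$. For $(x,y),(x',y')\in\operatorname{Gph}(T_i)$, consider

$$\psi(a,b)=\langle ax-x',\ by-y'\rangle.$$

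Monotonicity gives $\psi(0,0)\ge0$ and $\psi(1,1)\ge0$. Applying (11) to the triple $(x,y),(x',y'),(0,0)$, and then to the same triple in reverse order, shows that $\psi(1,0)$ and $\psi(0,1)$ are at least $-c\langle x,y\rangle$. Since $\psi$ is affine in each variable and $\langle x,y\rangle\ge0$,

$$\psi(a,b)\ge-c\langle x,y\rangle\qquad\text{for all }a,b\in[0,1].\tag{12}$$

Suppose that $\eta'$ is strong, and let $\eta>0$ be arbitrary. Choose $a,b\in(0,1]$ with $a/b=\eta'/\eta$. Define linear maps on $V$ by

$$D(z,w)=(az,bw),\qquad D'(z,w)=(bz,aw).$$

Replacing $(x,y)$ by $(ax,by)$ in (2) replaces $(q,g)$ by $(Dq,D'g)$. Summing (12) over $i$ and using Lemma 1, we obtain

$$g\in\mathcal A(q)\quad\Longrightarrow\quad D'g\in\mathcal A^{\,c\langle q,g\rangle}(Dq).$$

The choice of $a$ and $b$ also gives $M_{\eta'}D=D'M_\eta$.

Now let $(p,q,g)$ interpolate any run of $(\mathcal A,M_\eta)$. Then $M_{\eta'}\frac{d}{dt}(Dp)=-D'g$. The functions $D'g$ and $Dp-Dq$ are square-integrable, and $\varepsilon=c\langle q,g\rangle$ is integrable by Lemma 2 with $p^*=0$. Thus $Dp$ is a path of $(\mathcal A,M_{\eta'})$, and it converges strongly by Proposition 7. Since $D$ is invertible, so does $p$. Hence $\eta$ is strong. □

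Both alternatives occur. Proposition 8 gives examples of the first. For the second, take a proper closed convex function $f$ whose proximal mapping has an orbit converging weakly but not strongly [7], and let every $T_i$ be $\partial f$. Spingarn's method with $\lambda=1$ and $w^0=0$ reproduces this orbit. By Propositions 7 and 9, no $\eta$ is strong for this problem.

### 5.2 General monotone operators

Without angle-boundedness, different values of $\eta$ are unrelated. Our basic example moves a vector through the coordinates of $\ell^2$ by successively slower quarter turns, in the spirit of the counterexamples of Baillon [3] and Hundal [17]. The additional ingredient is a friction term, which the moving vector can avoid only for prescribed metrics.

**Lemma 10** *Let $0<r_1\le r_2$. There is a maximal monotone operator $B$ on $\ell^2\times\ell^2$, with $0\in B(0)$, that has the following properties. Let $M(a,b)=(m_1a,m_2b)$, where $m_1,m_2>0$.*

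1. *If $m_2/m_1\in[r_1,r_2]$, then $(B,M)$ has a path with $\varepsilon\equiv0$ whose first component does not converge strongly.*
2. *If $m_2/m_1\notin[r_1,r_2]$, then the iteration (7) for $(B,M)$, with $\tau=1$, converges strongly to $0$ from every starting point.*

Appendix A contains the proof. The next lemma, proved in Appendix B, turns such an operator into an instance of (1).

**Lemma 11** *Let $B$ be maximal monotone on $\mathcal H$, with $0\in B(0)$. Let $P$ and $Q$ be the orthogonal projectors onto a closed subspace $L$ and onto $L^\perp$. Let $T_2=\cdots=T_n$ be the normal cone map of $L$, and define*

$$\operatorname{Gph}(T_1)=\{(P\hat q+Q\hat g,\ P\hat g+Q\hat q)\mid\hat g\in B(\hat q)\},\qquad\hat M=\frac1\eta P+\frac{n\eta}{n-1}Q.$$

*Then the $T_i$ are maximal monotone, $0\in S_{\mathrm e}$, and:*

1. *If every path of $(B,\hat M)$ converges strongly, then $\eta$ is strong.*
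2. *If $\hat p$ is a path of $(B,\hat M)$ with $\varepsilon\equiv0$, then $(\mathcal A,M_\eta)$ has a path with primal component $z=P\hat p$.*

**Proposition 12** *Let $n\ge2$, and let $F$ be any subset of $(0,\infty)$. There are a real Hilbert space $\mathcal H$ and maximal monotone operators $T_1,\dots,T_n$ on it, with (1) solvable, such that $\eta$ is strong if and only if $\eta\notin F$. In addition:*

1. *$T_2=\cdots=T_n$ is the normal cone map of a closed subspace.*
2. *For $\eta\in F$ and any bounds, there is a nonempty open set of starting points from which even the primal sequence $\{z^k\}$ of Algorithm 1 fails to converge strongly, for all admissible choices.*
3. *If $F$ is a countable union of compact intervals, single points included, then $\mathcal H$ may be taken separable.*

*Proof.* Write $F$ as a union of compact intervals $I_\iota$, countably many if possible. Single points may always be used. Let $B_\iota$ be the operator of Lemma 10 for the image of $I_\iota$ under the increasing map $\eta\mapsto n\eta^2/(n-1)$. Let $\mathcal H$ be the Hilbert direct sum of one copy of $\ell^2\times\ell^2$ for each $\iota$, and let $B$ act on it componentwise through the $B_\iota$.

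The resolvents of the $B_\iota$ are nonexpansive and fix $0$, so together they define a resolvent of $B$ on all of $\mathcal H$. Hence $B$ is maximal monotone. Let $L$ be the sum of the first factors, and define the $T_i$ by Lemma 11. The two scalars in $\hat M$ have ratio $m_2/m_1=n\eta^2/(n-1)$.

Suppose $\eta\notin F$. The iteration (7) for $(B,\hat M)$, with $\tau=1$, acts separately on the summands. By Lemma 10, every component converges strongly to $0$. The $\hat M$-norm of every component is nonincreasing, so dominated convergence shows that the whole sequence converges strongly. By Proposition 4, every path of $(B,\hat M)$ converges strongly. By Lemma 11, $\eta$ is strong.

Suppose $\eta\in I_\iota$. Place the path from Lemma 10 in summand $\iota$, and put zero in all other summands. Lemma 11 produces a path of $(\mathcal A,M_\eta)$ whose primal component does not converge strongly. Proposition 4, with $\Pi(z,w)=z$, and Lemma 5 now give assertion 2. In particular, $\eta$ is not strong. □

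Taking $n=2$ and using Proposition 7, we obtain statements about the Douglas-Rachford method itself. For two subdifferentials, its strong convergence from every starting point does not depend on the stepsize. For two maximal monotone operators on $\ell^2$, it can hold for exactly one stepsize, or for every stepsize but one.

## 6 Conclusions and future research

Within the bounds of Algorithm 1, strong convergence from every starting point is a property of the problem and the scaling factor alone. For convex minimization, it is a property of the functions alone. For general monotone inclusions, it can depend on the scaling factor in an arbitrary way. These statements concern all starting points together; we do not claim that two parameter choices behave alike from each individual starting point.

Several questions remain. Proposition 12 does not characterize the sets $F$ that can occur in a separable space. Proposition 9 uses one scaling factor for all the operators, and its proof does not cover a separate weight for each. Finally, Lemma 5 relies on every operator being processed at every iteration. It would be interesting to extend the comparison principle to block-iterative and asynchronous forms of projective splitting.

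## A Proof of Lemma 10

Identify $\ell^2\times\ell^2$ with the space of square-summable sequences $p=(p_j)_{j\ge1}$ in $\mathbb R^2$. Then $M$ acts on each $p_j$ by the matrix $\mathbf m=\operatorname{diag}(m_1,m_2)$. Put $\mathbf 1=(1,1)$, $\omega_0=0$, and $\omega_j=2^{-3^j}$ for $j\ge1$, so that $\omega_{j+1}=\omega_j^3$. Let $P_K$ be the projector onto the closed convex cone

$$K=\{(a,b)\in\mathbb R^2\mid b\ge0,\ r_1b\le a\le r_2b\}.$$

For a given $p$, write

$$x_0=0,\qquad x_j=\langle\mathbf 1,p_j\rangle,\qquad d_j=p_j-P_Kp_j.$$

Because $K$ is a cone, $\langle d_j,p_j\rangle=\|d_j\|^2$.

Let $B(p)$ be empty unless $x_j\ge0$ for all $j$. In that case, let it consist of all $g$ of the form

$$g_j=\big(\omega_jx_{j+1}-\omega_{j-1}x_{j-1}+\omega_j^2x_j-\nu_j\big)\mathbf 1+\omega_jd_j,\tag{13}$$

where $\nu\in\ell^2$, $\nu_j\ge0$, and $\nu_jx_j=0$. The terms in $\nu$ describe the normal cone map of $\{p\mid x_j\ge0\text{ for all }j\}$. The other terms are a bounded skew linear map, a bounded positive linear map, and the Lipschitz gradient of the convex function $\frac12\sum_j\omega_j\operatorname{dist}(p_j,K)^2$. Hence $B$ is maximal monotone, and $0\in B(0)$.

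*Proof of assertion 1.* Multiplying $M$ by a positive scalar only rescales time along paths. We may therefore assume that $c=\mathbf m^{-1}\mathbf 1$ satisfies $\langle\mathbf 1,c\rangle=1$. The hypothesis on $m_2/m_1$ says that $c\in K$.

Divide $[0,\infty)$ into consecutive intervals $J_j$ of length $\pi/(2\omega_j)$, $j\ge1$. On $J_j$, let $\phi$ increase from $0$ to $\pi/2$ at speed $\omega_j$, and set

$$q_j=(\cos\phi)\,c,\qquad q_{j+1}=(\sin\phi)\,c,\qquad q_i=0\ \text{ otherwise}.$$

This defines a continuous curve $q$. Along it, every $d_i$ vanishes, $x_j=\cos\phi$, and $x_{j+1}=\sin\phi$. Define $g\in B(q)$ by (13), with $\nu_{j-1}=\omega_{j-1}\cos\phi$ if $j>1$, and with all other $\nu_i$ equal to zero. On $J_j$, the only possibly nonzero components of $f=M\dot q+g$ are

$$f_j=(\omega_j^2\cos\phi)\mathbf 1,\qquad f_{j+1}=(\omega_{j+1}^2\sin\phi)\mathbf 1,\qquad f_{j+2}=-(\omega_{j+1}\sin\phi)\mathbf 1.$$

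Thus $\|f\|=O(\omega_j^2)$ and $\|g\|=O(\omega_j)$ on $J_j$. In particular, $f$ is integrable, and we may define

$$p(t)=q(t)+M^{-1}\int_t^\infty f(s)\,ds.$$

Then $M\dot p=-g$. On $J_j$, we have $\|p-q\|=O(\sum_{i\ge j}\omega_i)=O(\omega_j)$. It follows that

$$\int_0^\infty\big(\|g\|^2+\|p-q\|^2\big)\,dt=O\Big(\sum_j\omega_j\Big)<\infty,$$

so $p$ is a path with $\varepsilon\equiv0$. At the start of $J_j$, the first component of $q$ is $1/m_1$ times the $j$th unit vector of $\ell^2$. Since $p-q\to0$, the first component of $p$ does not converge strongly.

*Proof of assertion 2.* Let $M(p^{k-1}-p^k)\in B(p^k)$ for $k\ge1$, and define

$$E_j^k=\tfrac12\langle p_j^k,\mathbf mp_j^k\rangle,\qquad E^k=\sum_jE_j^k,\qquad\chi_j^k=\langle(1,-1),\mathbf mp_j^k\rangle,\qquad\Phi_j^k=\omega_jx_j^kx_{j+1}^k.$$

For $k\ge1$, we have $\Phi_j^k\ge0$.

The cone $K$ meets the line $a+b=0$ only at the origin. Because $m_2/m_1\notin[r_1,r_2]$, it also meets the line $m_1a=m_2b$ only at the origin. By continuity and positive homogeneity on $\mathbb R^2$, there is a constant $C_1$ such that

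$$E_j^k\le C_1\big((x_j^k)^2+\|d_j^k\|^2\big),\qquad E_j^k\le C_1\big((\chi_j^k)^2+\|d_j^k\|^2\big).\tag{14}$$

Take the inner product of (13) with $p_j^k$, and use $E_j^k-E_j^{k-1}\le\langle\mathbf m(p_j^k-p_j^{k-1}),p_j^k\rangle$. This gives

$$E_j^k-E_j^{k-1}\le\Phi_{j-1}^k-\Phi_j^k-\omega_j^2(x_j^k)^2-\omega_j\|d_j^k\|^2.\tag{15}$$

Summing (15) over $j$ shows that $E^k$ is nonincreasing. Summing also over $k$ shows that the numbers

$$Y_j=\omega_j\sum_{k\ge1}\|d_j^k\|^2$$

satisfy $\sum_jY_j\le E^0$. Hence $Y_j\to0$. Since the iterates are bounded, there is also a constant $C_2$ with $\Phi_j^k\le C_2\omega_j$ for all $j$ and all $k\ge1$.

We now estimate separately the coordinates before $j$, those after $j$, and coordinate $j$ itself. For $j\ge2$, summing (15) over the indices $i<j$ and using the first inequality in (14) gives

$$\sum_{i<j}E_i^k\le\big(1+\omega_{j-1}^2/C_1\big)^{-k}E^0.\tag{16}$$

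Summing (15) over the indices $i>j$ and over the first $k$ iterations gives

$$\sum_{i>j}E_i^k\le\sum_{i>j}E_i^0+C_2k\omega_j.\tag{17}$$

Finally, the inner product of (13) with $(1,-1)$ gives $\chi_j^{k-1}-\chi_j^k=\omega_j\langle(1,-1),d_j^k\rangle$. By the Cauchy-Schwarz inequality,

$$|\chi_j^k|\le|\chi_j^0|+\sqrt{2k\omega_jY_j}.\tag{18}$$

Fix $\delta>0$, and put $N_j=\lceil\delta/\omega_j\rceil$. By the definition of $Y_j$, there is an integer $k_j\in(N_j,2N_j]$ such that

$$\|d_j^{k_j}\|^2\le\frac{Y_j}{\omega_jN_j}\le\frac{Y_j}{\delta}.$$

Let $j\to\infty$. Then $\limsup_jk_j\omega_j\le2\delta$, while $k_j\omega_{j-1}^2\ge\delta/\omega_{j-1}\to\infty$. At $k=k_j$, the right side of (16) therefore tends to zero, and the right side of (17) has upper limit at most $2C_2\delta$. Since $\chi_j^0\to0$ and $Y_j\to0$, inequality (18) and the second inequality in (14) give $E_j^{k_j}\to0$.

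Adding the three contributions, and recalling that $E^k$ is nonincreasing, we obtain $\lim_kE^k\le2C_2\delta$. As $\delta$ was arbitrary, $p^k\to0$ strongly. □

## B Proof of Lemma 11

The linear bijection that takes $\operatorname{Gph}(B)$ to $\operatorname{Gph}(T_1)$ preserves the pairing, so $T_1$ is maximal monotone. Clearly $0\in T_i(0)$ for all $i$, so $0\in S_{\mathrm e}$. For $i\ge2$, the graph of $T_i$ is $L\times L^\perp$. In components, the equation $M_\eta\dot p=-g$ reads

$$\dot z=-\eta\sum_iy_i,\qquad\dot w_i=-(x_i-\bar x)/\eta.\tag{19}$$

*Proof of assertion 1.* Interpolate any run of $(\mathcal A,M_\eta)$, with graph points $(x_i,y_i)$, and put

$$\hat p=Pz+Qw_1,\qquad\hat q=Px_1+Qy_1,\qquad\hat g=Py_1+Qx_1.$$

Then $\hat g\in B(\hat q)$. Since $Qx_i=0$ and $Py_i=0$ for $i\ge2$,

$$P\sum_iy_i=Py_1,\qquad Q(x_1-\bar x)=\frac{n-1}{n}Qx_1.$$

These identities and (19) show that $\hat M\,d\hat p/dt=-\hat g$, and that $\|\hat g\|$ is at most a constant multiple of $\|g\|$. Also, $\hat p-\hat q=P(z-x_1)+Q(w_1-y_1)$ is square-integrable by (4). Thus $\hat p$ is a path of $(B,\hat M)$, and so $Pz^k$ and $Qw_1^k$ converge strongly.

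By (4) and Lemma 2, $z^k-x_i^k\to0$ and $w_i^k-y_i^k\to0$. Hence $Qz^k\to0$, and $Pw_i^k\to0$ for $i\ge2$. By (19), $Q(w_i^k-w_j^k)$ is independent of $k$ for $i,j\ge2$. Together with $\sum_iw_i^k=0$, these facts show that every component of $p^k$ converges strongly.

*Proof of assertion 2.* Let $\hat q$ and $\hat g$ be the functions accompanying $\hat p$. By maximality, $\hat g\in B(\hat q)$. Define

$$z=P\hat p,\qquad w_1=Q\hat p,\qquad x_1=P\hat q+Q\hat g,\qquad y_1=P\hat g+Q\hat q,$$

and, for $i\ge2$,

$$w_i=-\frac{Q\hat p}{n-1},\qquad x_i=P\hat q,\qquad y_i=-\frac{Q\hat q}{n-1}.$$

Then $p=(z,w_1,\dots,w_n)$ lies in $V$, and $(x_i,y_i)\in\operatorname{Gph}(T_i)$ for all $i$. Moreover,

$$\sum_iy_i=P\hat g,\qquad x_1-\bar x=\frac{n-1}{n}Q\hat g,\qquad x_i-\bar x=-\frac1nQ\hat g\quad(i\ge2).$$

Thus $\hat M\,d\hat p/dt=-\hat g$ implies (19). Each of $x_i-z$ and $w_i-y_i$ is a bounded linear function of $(\hat p-\hat q,\hat g)$, and is therefore square-integrable. By (4), so are $g$ and $p-q$. Hence $p$ is the required path. □
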